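# A Short Proof of Asymptotic Normality for the Row-Differenced Debiased LASSO with Weakly Correlated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zantye, Rajwade and Srivastava adapted the debiased LASSO to sensing matrices with non-zero mean by subtracting randomly paired rows and averaging over several pairings. Their main theorem asserts that each standardized coordinate of the average is asymptotically normal. Its proof imports a general debiasing theorem, and with it the theory of restricted eigenvalues. We give a short proof that uses only the LASSO optimality conditions and scalar tail bounds. It assumes Gaussian noise, i.i.d. rows with sub-Gaussian entries of variance of order one, a fixed number of pairings and the usual penalty level, together with $s^2\log p=o(m)$ and $(\mu+\rho)\sqrt{\log p}\to0$. Here $s$ is the sparsity, $p$ the dimension, $m$ the number of row pairs and $\mu$ the slack in the debiasing weights, while $\rho$ measures the covariance of each column with the other columns in the support. The last two conditions hold whenever the earlier argument applies. They are absent from the printed statement, which we show to be false without further hypotheses. Given the other assumptions, the condition on $\mu+\rho$ is necessary for the conclusion to hold for all coordinates and all signals with a given non-empty support.

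## 1 INTRODUCTION

In sparse regression one observes $z=Bx^*+\eta$, where $B$ is an $n\times p$ sensing matrix with $n\le p$, the signal $x^*$ has $s$ non-zero elements, and $\eta\sim\mathcal N(0,\sigma^2I_n)$. The LASSO recovers $x^*$ accurately, but shrinkage makes its coordinates unsuitable as centers of confidence intervals.

**Debiasing and differencing:** Zhang and Zhang [2014], van de Geer et al. [2014] and Javanmard and Montanari [2014] correct the shrinkage by adding a weighted sum of residuals. Banerjee et al. [2026] give the weights in closed form for designs with uncorrelated entries. To handle matrices whose entries have a non-zero mean, such as binary pooling matrices, Zantye et al. [2026] form $m=\lfloor n/2\rfloor$ random pairs of rows and subtract within each pair. They debias with the closed-form weights and average over $K$ pairings. Their Theorem 1 states that each coordinate of the average, suitably standardized, tends in law to $\mathcal N(0,1)$. Voltarelli and Oliveira [2026] treat uncentered designs with a different estimator, based on standardizing the columns and analyzed through restricted eigenvalues.

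**The existing proof:** Zantye et al. [2026] split the error into a Gaussian term and a remainder. They compute the variance of the first by listing the ways in which two row pairs can overlap. For the second they cite [Javanmard and Montanari, 2014, Theorem 8], which carries most of the work. That theorem combines an $\ell_1$ oracle inequality for the LASSO with the restricted eigenvalue theorem of Rudelson and Zhou [2013]. It also requires the weights to be feasible for a certain convex program. Finally, dividing the remainder by the standard error calls for a lower bound on the latter. Their proof does not supply one, and it is not automatic, because noise from different pairings could cancel.

In this paper, we replace these ingredients by two observations. First, the LASSO vanishes outside the true support, by a diagonal dominance argument. The remainder is then a sum of at most $s$ terms, which the triangle inequality controls. Second, the averaged noise is a single inner product $v^\top\eta$. Its standard deviation is $\sigma\|v\|_2$, and pairing $v$ with a centered column of $B$ bounds this from below. The proof needs no eigenvalue bound, oracle inequality, matrix inverse, convex program for the weights or enumeration of overlaps.

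The printed theorem omits hypotheses on which its proof relies, and it is false if read literally. We state the needed hypotheses in Sec. 2.2. In Sec. 3 we give counterexamples to the literal statement and check that our theorem includes every case covered by the earlier argument.

## 2 ASYMPTOTIC NORMALITY USING THE SUPPORT OF THE LASSO

Throughout, the rows $b_{i\cdot}$ of $B$ are i.i.d., and their elements may be dependent. The number $K$ is fixed, $\pi_1,\dots,\pi_K$ are random permutations of $[n]:=\{1,\dots,n\}$, and $B$, $\eta$ and $(\pi_k)_{k=1}^K$ are independent. Limits are taken as $m\to\infty$, so $p\to\infty$ as well. The law of the rows, $x^*$, $\sigma$ and the coordinate $j\in[p]$ may all vary with $m$. We write $S$ for the support of $x^*$, put $s:=\max(|S|,1)$, and abbreviate "with probability tending to one" to w.h.p.

### 2.1 THE ESTIMATOR AND ITS STANDARD ERROR

Let $D_k$ be the $m\times n$ matrix whose $i$th row is $(e_{\pi_k(i)}-e_{\pi_k(m+i)})^\top$. It annihilates constant vectors and satisfies $D_kD_k^\top=2I_m$. The differenced data $A_k:=D_kB$ and $y_k:=D_kz$ obey $y_k=A_kx^*+\epsilon_k$, where $\epsilon_k:=D_k\eta$. Let $\hat x_k$ be any minimizer of

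$$F_k(x):=\frac1{2m}\|y_k-A_kx\|_2^2+\lambda\|x\|_1. \tag{1}$$

The penalty parameter in [Zantye et al., 2026, Eq. (14)] corresponds to our $m\lambda$. With $a_k$ denoting the $j$th column of $A_k$, their estimate of $x_j^*$ is

$$\bar x_j:=\frac1K\sum_{k=1}^K\Big(\hat x_{k,j}+\frac1m w_k^\top(y_k-A_k\hat x_k)\Big),\qquad w_k:=\frac{m(1-\mu)}{\|a_k\|_2^2}\,a_k. \tag{2}$$

We define

$$v:=\frac1{K\sqrt m}\sum_{k=1}^KD_k^\top w_k,\qquad \tau_j:=\sigma\|v\|_2,\qquad T_j:=\frac{\sqrt m\,(\bar x_j-x_j^*)}{\tau_j}. \tag{3}$$

Expanding the square gives

$$\tau_j^2=\frac1{K^2m}\sum_{k,k'}w_k^\top\big(\sigma^2D_kD_{k'}^\top\big)w_{k'}.$$

Given the permutations, $\sigma^2D_kD_{k'}^\top$ is the covariance matrix between $\epsilon_k$ and $\epsilon_{k'}$. Hence $\tau_j^2$ is exactly the variance in [Zantye et al., 2026, Eq. (19)], and their five cases are the possible entries of $D_kD_{k'}^\top$. Under the assumptions below, the denominators in (2) and (3) are non-zero w.h.p. The value assigned to $T_j$ otherwise is immaterial.

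### 2.2 MAIN RESULT

We start with a deterministic fact about one LASSO problem, so the index $k$ is dropped. Put

$$G:=\frac{A^\top A}m,\quad \xi:=\frac{A^\top\epsilon}m,\quad d:=\min_{l\in[p]}G_{ll},\quad r_l:=\sum_{i\in S\setminus\{l\}}|G_{li}|,\quad r:=\max_{l\in[p]}r_l.$$

The proof of the following lemma is in Appendix S.5.1.

**Lemma 1** *If $\lambda,d>0$ and $\|\xi\|_\infty<\lambda(1-2r/d)$, then every minimizer $\hat x$ of (1) vanishes outside $S$ and satisfies $\|\hat x-x^*\|_\infty\le2\lambda/d$.*

**Remarks on Lemma 1:**

1. The non-zero elements of $x^*$ may be arbitrarily small or large.
2. The proof solves the problem on $S$ and then checks the other coordinates. This device is due to Fuchs [2005], Tropp [2006] and Wainwright [2009]. Lounici [2008] obtains sup-norm bounds from the optimality conditions in a similar way. Li [2017] uses support containment and a sup-norm bound to analyze a bootstrapped debiased LASSO, under conditions on inverse Gram submatrices. Lemma 1 is a compact variant of these results.

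Let $\Sigma$ be the covariance matrix of $b_{1\cdot}-b_{2\cdot}$. The population counterpart of $r$ is

$$\rho:=\max_{l\in[p]}\rho_l,\qquad \rho_l:=\sum_{i\in S\setminus\{l\}}|\Sigma_{li}|,$$

which is a form of cumulative coherence [Tropp, 2006]. Write $\|U\|_{\psi_2}:=\inf\{t>0:E\,e^{U^2/t^2}\le2\}$. In the following conditions, $c_0,c_1,\kappa,\alpha$ are positive constants.

- **(A1)** For all $l\in[p]$, $c_0\le\Sigma_{ll}\le c_1$ and $\|b_{1l}-b_{2l}\|_{\psi_2}\le\kappa$.
- **(A2)** $0\le\mu<1$, and $\lambda=\alpha\sigma\sqrt{(\log p)/m}$ with $\alpha>2\sqrt{c_1}$.
- **(A3)** $s^2\log p=o(m)$.
- **(A4)** $(\mu+\rho)\sqrt{\log p}\to0$.

We can now state the limit theorem, whose proof is in Appendix S.5.2.

**Theorem 1** *Under (A1)–(A4), for every choice of $j\in[p]$ and every $t\in\mathbb R$,*

$$P\left(\frac{\sqrt m\,(\bar x_j-x_j^*)}{\tau_j}\le t\right)\longrightarrow\Phi(t)\quad\text{as }m\to\infty, \tag{4}$$

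*where $\Phi$ is the standard normal distribution function.*

**Remarks on Theorem 1:**

1. Zantye et al. [2026] assume that the spectrum of $\Sigma$ is bounded above and away from zero, and that the whitened rows are sub-Gaussian. This implies (A1), because the $l$th entry of a row is the inner product of the whitened row with $\Sigma^{1/2}e_l$. Condition (A2) makes explicit the choice of $\lambda$ described in their introduction.
2. Their proof begins by supposing that $m$ is at least of order $s^2\log^2p$, and their remainder bound tends to zero only if $s^2\log^2p=o(m)$. Condition (A3) is weaker than both. It holds whenever $m\ge cs^2\log^2p$ for any constant $c>0$.
3. For i.i.d. Bernoulli$(\theta)$ entries with fixed $\theta\in(0,1)$, (A1) holds and $\rho=0$. In that case (A4) restricts only the user's choice of $\mu$.

## 3 SCOPE OF THE HYPOTHESES

**Comparison with the earlier argument:** Theorem 8 of Javanmard and Montanari [2014] requires $\lambda$ as in (A2) with a larger constant, and $\mu=O(\sqrt{(\log p)/m})$. It also requires the weights of every coordinate $j$ to satisfy, w.h.p.,

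$$\|A_k^\top w_k/m-e_j\|_\infty\le\mu. \tag{5}$$

Its remainder bound vanishes when $s\log p=o(\sqrt m)$, which implies (A3). For the weights in (2), condition (5) says that $(1-\mu)|G_{ji}|\le\mu G_{jj}$ for $i\ne j$. By the concentration bound (S.4) in the appendix, the off-diagonal entries of $\Sigma$ are then uniformly $O(\sqrt{(\log p)/m})$. Therefore

$$(\mu+\rho)\sqrt{\log p}=O\big(s\log p/\sqrt m\big)\to0.$$

Thus (A1)–(A4) hold whenever the earlier argument applies.

**Failure of the literal statement:** The printed hypotheses allow any well-conditioned $\Sigma$, and only ask that $m$ be at least of order $s\log p$. Neither is enough, as we prove in Appendix S.5.3.

**Proposition 1** *(a) Suppose that (A1)–(A3) hold for given non-empty sets $S$, and that (A4) fails. Then there are signals with support $S$ and coordinates $j$ for which (4) fails.*

*(b) Let $B$ have i.i.d. $\mathcal N(\theta,1/2)$ entries, so that $\Sigma=I_p$. Let $K=1$ and assume (A2) with $c_1=1$. Suppose that $\log p=o(m)$ and $(s\log p)/m\to\beta\in(0,\infty)$. Then there are $s$-sparse signals and coordinates $j$ for which (4) fails, however small $\beta$ is.*

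For an instance of (a), take Gaussian rows, $S=\{2\}$, and $\Sigma$ equal to the identity except that $\Sigma_{12}=\Sigma_{21}=1/2$. Theorem 1 and part (a) together show that, under (A1)–(A3), the limit (4) holds for all coordinates and all signals with a given non-empty support *if and only if* (A4) holds.

**Strongly correlated designs:** One can instead repair the printed statement by keeping a general $\Sigma$ and changing the weights. For completeness, Appendix S.5.4 proves this version too. It is not used for Theorem 1.

**Proposition 2** *Assume (A1)–(A3), that all eigenvalues of $\Sigma$ are at least $c_0$, and that $\mu s\sqrt{\log p}\to0$. In (2) and (3), let $w_1,\dots,w_K$ be any functions of $B$ and the permutations that satisfy (5) w.h.p. Then (4) holds.*

## 4 CONCLUSION

We have derived the asymptotic normality of the row-differenced debiased LASSO, under (A1)–(A4), from a diagonal dominance lemma, scalar tail bounds and the Cauchy–Schwarz inequality. The argument also supplies the missing lower bound on the standard error and saves a factor of $\log p$ in the sample size. Under (A1)–(A3), the remaining condition (A4) cannot be weakened uniformly over coordinates and signals. Like the earlier proof, ours leaves open the range in which $s\log p=o(m)$ but (A3) fails.

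# Appendix

Secs. S.5.1 and S.5.2 form the complete proof of Theorem 1. The remaining subsections prove the two propositions of Sec. 3.

## S.5 PROOFS OF THE RESULTS

Dividing $z$, $x^*$, $\eta$ and $\lambda$ by $\sigma$ leaves $T_j$ unchanged, so we take $\sigma=1$. We use Bernstein's inequality in the following form [Vershynin, 2018, Secs. 2.7–2.8]. If $(U_i,V_i)$, $i\in[m]$, are i.i.d. pairs with $\|U_1\|_{\psi_2},\|V_1\|_{\psi_2}\le\kappa$, then for an absolute constant $c>0$,

$$P\Big(\Big|\frac1m\sum_{i=1}^mU_iV_i-E(U_1V_1)\Big|>\kappa^2t\Big)\le2e^{-cmt^2},\qquad0\le t\le1. \tag{S.1}$$

### S.5.1 PROOF OF LEMMA 1

Let $u$ be any minimizer of $F$ among vectors that vanish outside $S$. Put $h:=u-x^*$ and $g:=A^\top(y-Au)/m=\xi-Gh$. Optimality gives $|g_l|\le\lambda$ and $g_lu_l=\lambda|u_l|$ for $l\in S$.

If $h\ne0$, choose $l\in S$ with $|h_l|=\|h\|_\infty$. Then

$$(d-r)\|h\|_\infty\le|(Gh)_l|\le\lambda+\|\xi\|_\infty\le\frac{2\lambda}d(d-r).$$

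The hypothesis forces $d>2r$, so $\|h\|_\infty\le2\lambda/d$. For $l\notin S$, it follows that $|g_l|\le\|\xi\|_\infty+2\lambda r/d<\lambda$. By convexity of the quadratic part of $F$, every $x\in\mathbb R^p$ satisfies

$$F(x)-F(u)\ge-g^\top(x-u)+\lambda\|x\|_1-\lambda\|u\|_1=\sum_{l=1}^p\big(\lambda|x_l|-g_lx_l\big).$$

Each summand is non-negative, and it is positive if $l\notin S$ and $x_l\neq0$. Hence every global minimizer vanishes outside $S$, and so can be taken as $u$. ■

### S.5.2 PROOF OF THEOREM 1

**The noise term:** With $h_k:=\hat x_k-x^*$, substituting $y_k=A_kx^*+D_k\eta$ into (2) gives the usual debiasing decomposition

$$\sqrt m(\bar x_j-x_j^*)=v^\top\eta+\frac1K\sum_{k=1}^K\Delta_k,\qquad\Delta_k:=\sqrt m\Big(e_j-\frac{A_k^\top w_k}m\Big)^{\!\top}h_k. \tag{S.2}$$

Let $b$ be the $j$th column of $B$ minus its expectation. This expectation is a constant vector, so $D_kb=a_k$ for every $k$. Therefore

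$$\tau_j\|b\|_2\ge v^\top b=\frac1{K\sqrt m}\sum_{k=1}^Kw_k^\top a_k=(1-\mu)\sqrt m. \tag{S.3}$$

(This extends to averages the variance bound for a single estimate in [Javanmard and Montanari, 2014, Sec. 3].) Since $E\|b\|_2^2=n\Sigma_{jj}/2=O(m)$ and $\mu\to0$, we obtain $1/\tau_j=O_P(1)$. Given $B$ and the permutations, $Z:=v^\top\eta/\tau_j$ is exactly standard normal. By Slutsky's lemma, it remains to show that $\Delta_k=o_P(1)$ for each $k$. We fix $k$ and drop it from the notation.

**The hypothesis of Lemma 1:** The rows of $A$ are i.i.d. with mean zero and covariance $\Sigma$. By (S.1), a union bound over $p^2$ entries, and (A3),

$$\max_{l,i}|G_{li}-\Sigma_{li}|=O_P\big(\sqrt{(\log p)/m}\big)=o_P(1/s). \tag{S.4}$$

Using (A2), fix $\delta\in(0,1)$ with $(1-\delta)^2\alpha^2>4(c_1+\delta)$. By (S.4), we have $r\le\rho+o_P(1)$, and w.h.p. all $G_{ll}$ lie in $[c_0/2,\,c_1+\delta]$. Given $A$, each $\xi_l$ has law $\mathcal N(0,2G_{ll}/m)$. The Gaussian tail bound therefore yields

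$$P\big(\|\xi\|_\infty>(1-\delta)\lambda\big)\le2p\exp\Big(-\frac{(1-\delta)^2\alpha^2\log p}{4(c_1+\delta)}\Big)+o(1)\to0. \tag{S.5}$$

Since $\rho\to0$, we also have $2r/d<\delta$ w.h.p. Thus Lemma 1 applies w.h.p.

**The remainder:** For the weights in (2),

$$\Delta=\sqrt m\Big(\mu h_j-\frac{1-\mu}{G_{jj}}\sum_{i\ne j}G_{ji}h_i\Big). \tag{S.6}$$

The entries of $A$ have uniformly bounded fourth moments by (A1), so $\operatorname{Var}(G_{ji})=O(1/m)$ uniformly in $i$. Markov's inequality then gives

$$R:=\sum_{i\in S}|G_{ji}-\Sigma_{ji}|=O_P(s/\sqrt m). \tag{S.7}$$

Since $r_j\le\rho+R$, Lemma 1 shows that, w.h.p.,

$$|\Delta|\le\frac{2\sqrt m\,\lambda}d\Big(\mu+\frac{\rho+R}d\Big)=O_P\Big(\sqrt{\log p}\,\Big(\mu+\rho+\frac s{\sqrt m}\Big)\Big).$$

This is $o_P(1)$ by (A3) and (A4). ■

### S.5.3 PROOF OF PROPOSITION 1

Both parts use signals so weak that the LASSO returns zero. We have $F(x)-F(0)\ge\lambda\|x\|_1-x^\top(Gx^*+\xi)$ for all $x$. Hence

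$$\|\xi\|_\infty\le(1-\delta)\lambda\ \text{ and }\ \|Gx^*\|_\infty<\delta\lambda\quad\Longrightarrow\quad\hat x=0. \tag{S.8}$$

**Part (a):** The derivations of (S.2) and (S.4)–(S.7) did not use (A4). Choose $j$ to maximize $\mu\mathbf 1\{j\in S\}+\rho_j$, and call the maximum $q$. Then $q\ge\max(\mu,\rho)$. Set $\gamma:=\delta/(2(c_1+q))$, which is bounded.

For $i\in S\setminus\{j\}$, let $x_i^*=\pm\gamma\lambda$, with the sign chosen so that $\Sigma_{ji}x_i^*\ge0$. If $j\in S$, let $x_j^*=-\gamma\lambda$. By (S.4), w.h.p.,

$$\|Gx^*\|_\infty\le\gamma\lambda\big(c_1+\rho+o_P(1)\big)<\delta\lambda.$$

By (S.5) and (S.8), $h_k=-x^*$ for all $k$ w.h.p. Inserting this into (S.6) and using (S.7) and (A3), we get w.h.p., for each $k$,

$$\frac{\Delta_k}{1-\mu}\ge\alpha\gamma\sqrt{\log p}\,\Big(\frac q{c_1+1}-\frac{2R}{c_0}\Big)=\frac{\alpha\delta}{2(c_1+1)}\cdot\frac{q\sqrt{\log p}}{c_1+q}-o_P(1).$$

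Since (A4) fails, $q\sqrt{\log p}$ is bounded away from zero along a subsequence, and so is $q\sqrt{\log p}/(c_1+q)$. The triangle inequality in (3) gives, w.h.p.,

$$\tau_j\le\sqrt{2/m}\,\max_k\|w_k\|_2\le2(1-\mu)/\sqrt{c_0}.$$

Along the subsequence, (S.2) now yields $T_j\ge Z+c'$ w.h.p., for a constant $c'>0$. Hence $P(T_j\le0)$ does not tend to $1/2$.

**Part (b):** Let $x^*$ equal $\gamma\lambda$ on a set $S$ of size $s$ and zero elsewhere, where $\gamma>0$ is a constant. Then $\|x^*\|_2^2\to\gamma^2\alpha^2\beta$. Apply (S.1) to the standard normal variables $U_i=A_{il}$ and $V_i=(Ax^*)_i/\|x^*\|_2$, and take a union bound over $l$. For an absolute constant $C$, w.h.p.,

$$\|Gx^*\|_\infty\le\|x^*\|_\infty+C\|x^*\|_2\sqrt{(\log p)/m}=\gamma\lambda\big(1+C\sqrt\beta+o(1)\big).$$

This is below $\delta\lambda$ if $\gamma$ is small enough. The bound (S.5) needs only $\log p=o(m)$ in place of (A3), so (S.8) gives $\hat x=0$ w.h.p.

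For large $m$ we have $s<p$, so we can pick $j\notin S$. When $\hat x=0$, we have $T_j=a^\top y/(\sqrt2\|a\|_2)$. The vector $y\sim\mathcal N(0,(2+\|x^*\|_2^2)I_m)$ is independent of the column $a$. Thus $T_j$ converges in law to $\mathcal N(0,1+\gamma^2\alpha^2\beta/2)$, and (4) fails. ■

### S.5.4 PROOF OF PROPOSITION 2

The decomposition (S.2) holds for any weights. By (5), the last equality in (S.3) becomes "$\ge$" w.h.p., so again $1/\tau_j=O_P(1)$. Condition (5) also gives $|\Delta|\le\sqrt m\,\mu\|h\|_1$. Since $\mu s\sqrt{\log p}\to0$, it suffices to prove $\|h\|_1=O_P(s\lambda)$. We use the standard argument of Bickel et al. [2009] and van de Geer and Bühlmann [2009].

We have $F(\hat x)\le F(x^*)$ and $\|x^*\|_1-\|\hat x\|_1\le2\|h_S\|_1-\|h\|_1$. Together with (S.5), these give w.h.p.

$$\tfrac12h^\top Gh+\delta\lambda\|h\|_1\le2\lambda\|h_S\|_1\le2\lambda\sqrt s\,\|h\|_2. \tag{S.9}$$

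In particular, $\|h\|_1\le2\sqrt s\|h\|_2/\delta$. By (S.4), w.h.p.,

$$h^\top Gh\ge c_0\|h\|_2^2-o_P(1/s)\|h\|_1^2\ge\tfrac12c_0\|h\|_2^2.$$

Substituting into (S.9) gives $\|h\|_2\le8\lambda\sqrt s/c_0$, and therefore $\|h\|_1\le16s\lambda/(c_0\delta)$. ■
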